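# How many curves does unsupervised screening need? Dimension-free bounds for Gaussian functional predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

The wavelet coefficients of a functional predictor are often screened without using the response, either by sample variance or by the magnitude of the sample mean. We ask how many curves this step needs when the predictor is Gaussian. Variance screening from $r+1$ curves ranks chi-square statistics with $r$ degrees of freedom. Magnitude screening of mean-zero curves is the case $r=1$, whatever the sample size.

We study the ratio of the variance discarded when $m$ coefficients are kept to the variance discarded by the best $k$ coefficients. For $r=2$ and $m>k$, its expectation is at most $1+\frac{k}{m-k}e^{-(m-k)/k}$, in every dimension and for every covariance. No rule can lower the worst-case excess over 1 by more than a factor $2e$. For $r=2$ and $m=k$, the minimax ratio is exactly $k+1$. For $r=1$, the worst-case expected ratio is infinite for every $m$, and a uniform bound in probability holds if and only if $k^2=O(m)$. For every $r\ge2$ we give upper and lower bounds that match up to absolute constants in the excess and in the extra budget $m-k$. Under polynomial variance decay and well-conditioned correlations, we also find the exact order of the false exclusion probabilities and of the prediction risk of least squares after an independent screen.

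**Keywords:** functional data analysis, screening strategies, oracle inequality, minimax regret, wavelet regression

## 1 Introduction

Consider the functional linear regression model

$$y_i=\alpha+\int_0^1X_i(t)\eta(t)\,dt+\epsilon_i,\qquad i=1,\dots,n. \tag{1}$$

Optimal rates for this model are studied by Cai and Yuan (2012) and Comte and Johannes (2012), among others. Zhao, Ogden and Reiss (2012) fit it by applying the LASSO to the $N$ wavelet coefficients of the curves. Zhao, Chen and Ogden (2015) first discard most of the coefficients. They found that two screens which ignore the response tend to work best: one keeps the largest sample variances, and the other keeps the largest absolute sample means.

The success of the second screen is puzzling. Its theory assumes that each coefficient has a standard deviation bounded by a multiple of its absolute mean. Yet the curves in the accompanying simulation are Brownian bridges, for which every mean is zero. The average of $n$ mean-zero Gaussian curves is distributed as one rescaled curve. In that simulation, therefore, a screen based in effect on a single curve did about as well as a screen based on one hundred. This raises the question of how many curves an unsupervised screen needs.

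Existing guarantees do not reach such small samples. Classical rules for ranking variances assume independent populations and a gap between the variances (Bechhofer and Sobel, 1954). The closest result to ours is the correct selection theorem of Johnstone and Lu (2009). It allows dependence, but it is informative only for relative gaps of order at least $\sqrt{\log N/n}$. Reiß and Wahl (2020) prove oracle inequalities for the variance discarded by principal components, with a sample size at least proportional to the retained dimension. Litvak and Tikhomirov (2018) and Gao, Ji and Liu (2026) study the approximation of a Gaussian vector by its own largest coordinates. A screen differs in that it must choose its coordinates on some curves and use them on others.

First, we show that for Gaussian curves there is a threshold between one and two degrees of freedom. Variance screening from three curves with budget $3k$ discards, on average, at most 1.07 times the variance discarded by the best $k$ coefficients. This needs no condition on the dimension, the correlations or the gaps. Magnitude screening of mean-zero curves admits no such bound in expectation, for any budget or sample size. We give matching lower bounds over all selection rules. In particular, with no extra budget, the worst-case excess vanishes exactly when the number of curves is large compared with $\log(2k)$. The dimension $N$ plays no role.

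Second, we carry these results over to the wavelet form of model (1). Under polynomial variance decay and well-conditioned correlations, we find how many degrees of freedom an independent screen needs in order to preserve the prediction rate of least squares. The number grows with the smoothness of $\eta$, but not with $n$ or $N$.

Section 2 defines the screens and their regret. Section 3 states the results, Section 4 evaluates the bounds, and Section 5 discusses them. Proofs are in the appendix.

## 2 Methods

### 2.1 Wavelet-domain model

Let $Z_i=(z_{i1},\dots,z_{iN})^T$ hold the coefficients of $X_i$ in a fixed orthonormal wavelet basis. We work with the discrete form of (1),

$$y_i=\alpha+Z_i^T\beta+\epsilon_i,\qquad Z_i\sim N(\mu,\Sigma),\quad \epsilon_i\sim N(0,\sigma^2), \tag{2}$$

where all $Z_i$ and $\epsilon_i$ are independent and $\sigma>0$. The variances $\sigma_h^2=\Sigma_{hh}$ are positive. Otherwise $\Sigma$ is arbitrary and may be singular.

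### 2.2 Screening strategies

Let $G_1,\dots,G_r$ be independent $N(0,\Sigma)$ vectors and put

$$T_h=\frac1r\sum_{i=1}^rG_{ih}^2 .$$

*Screening with $r$ degrees of freedom* keeps the set $\hat M$ of indices of the $m$ largest $T_h$, with ties broken arbitrarily. This covers three procedures.

**Screening by variance.** By Helmert's transformation, the sample variances of $r+1$ curves have the joint law of $(T_h)$, for any $\mu$.

**Screening by magnitude.** If $\mu=0$, then $\sqrt n\,\bar Z\sim N(0,\Sigma)$. Ranking the magnitudes $|\bar z_h|$ is therefore the case $r=1$, for every $n$.

**Screening by split magnitudes.** If $\mu=0$, divide the sample into two equal halves and rank the sums of the two squared half-sample means. This is the case $r=2$.

### 2.3 Regret

For a set $M$ of retained indices, define

$$D(M)=\sum_{h\notin M}\sigma_h^2,\qquad V_k=\min_{|M|=k}D(M).$$

Thus $D(M)$ is the mean squared error of reconstructing a new centered curve from the retained coefficients. Fix $1\le k\le m$ and write $p=m-k$ for the extra budget. The worst-case regret of screening and the minimax regret are

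$$\Delta_r(k,m)=\sup_{N>m}\ \sup_\Sigma\frac{E\,D(\hat M)}{V_k}-1,\qquad
\Delta_r^*(k,m)=\sup_{N>m}\ \inf_{\tilde M}\ \sup_\Sigma\frac{E\,D(\tilde M)}{V_k}-1 .$$

The infimum is over all *rules*, meaning all possibly randomized choices of $m$ indices based on $G_1,\dots,G_r$. Clearly $\Delta_r^*\le\Delta_r$. Comparing a budget $m$ with an oracle of size $k$ is customary in randomized matrix approximation (Halko, Martinsson and Tropp, 2011).

Throughout, $W$ is a $\chi_r^2/r$ variable with distribution function $F$, and $\bar F=1-F$.

## 3 Theoretical properties

### 3.1 One and two degrees of freedom

**Theorem 1.** *Let $r=1$ and $t\ge2$, and put $\rho=k/\sqrt{t(p+1)}$. For every $N>m$ and every $\Sigma$,*

$$P\{D(\hat M)\ge tV_k\}\le\sqrt\pi\,\rho .$$

*Conversely, if $N=k+2(p+1)$, then for every rule $\tilde M$ there is a diagonal $\Sigma$ with*

$$P\{D(\tilde M)\ge tV_k\}\ge\tfrac12\big(1-e^{-\rho/\sqrt8}\big).$$

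*In particular, $\Delta_1^*(k,m)=\infty$ for all $m\ge k$.*

Along a sequence of pairs $(k,m)$, the ratio $D(\hat M)/V_k$ is therefore bounded in probability uniformly in $N$ and $\Sigma$ if and only if $k^2=O(p+1)$. This is equivalent to $k^2=O(m)$. One more degree of freedom makes a linear budget sufficient, even in expectation.

**Theorem 2.** *For $m=k$ we have $\Delta_2^*(k,k)=\Delta_2(k,k)=k$. For $p=m-k\ge1$,*

$$\frac{k}{e(p+1)}\,e^{-p/k}\ \le\ \Delta_2^*(k,m)\ \le\ \Delta_2(k,m)\ \le\ \min\Big\{\frac kp\,e^{-p/k},\ \frac k{p+1}\Big\}. \tag{3}$$

*These upper bounds also hold for every $r\ge2$. If $r=2$ and $\Sigma$ is restricted to be diagonal, the lower bound in (3) remains valid and the upper bound improves to $\frac{k}{ep}e^{-p/k}$.*

The two ends of (3) differ by a factor of at most $2e$. For uncorrelated coefficients the factor is at most $1+1/p$. A regret of $\varepsilon\le1/2$ thus costs only $O\{k\log(1/\varepsilon)\}$ coefficients.

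Johnstone and Lu (2009) use only the chi-square marginals of the sample variances. Marginals alone cannot give Theorem 2. To see this, take $k=m=1$, let $\omega$ be uniform on $(0,1)$, and set $T_1=-\log(1-\omega)$ and $T_2=-v\log\omega$. These have the correct marginals for $r=2$ with variances $1$ and $v$. However, $P(T_1<T_2)\sim v\log(1/v)$ as $v\to0$, so the regret is unbounded. Our proof rests on a comparison inequality for jointly Gaussian coefficients (Lemma 1).

### 3.2 Any number of degrees of freedom

For $r\ge2$ and $c>0$, define

$$u_r(c)=\sup_{0<x\le c}\Big(\frac cx-1\Big)F(x),\qquad \delta_r(c)=E\Big(\frac Wc-1\Big)_+ .$$

For example, $u_2(c)=c$ and $\delta_2(c)=e^{-c}/c$. The next theorem shows that the curve $c\mapsto(u_r(c),\delta_r(c))$ describes the optimal trade-off between $p/k$ and regret, up to absolute constants in each coordinate.

**Theorem 3.** *Let $r\ge2$.*

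*(a) Let $c>0$. If $p\ge e\,k\,u_r(c)$, then $\Delta_r(k,m)\le\delta_r(c)$. If $p+1<k\,u_r(c)/4$, then $\Delta_r^*(k,m)\ge\delta_r(c)/(8e)$.*

*(b) Define $q$ by $F(q)=1/(4k)$. Then*

$$\frac1{13}\Big(\frac1q-1\Big)\le\Delta_r^*(k,k)\le\Delta_r(k,k)\le9\Big(\frac1q-1\Big).$$

*In particular, $\Delta_r(k,k)\le36\sqrt{\log(4k)/r}$ when $r\ge16\log(4k)$. Along any sequence of pairs $(r,k)$, each of the two regrets tends to zero if and only if $r/\log(2k)\to\infty$.*

*(c) For fixed $m>k$,*

$$\lim_{r\to\infty}\frac1r\log\Delta_r(k,m)=\lim_{r\to\infty}\frac1r\log\Delta_r^*(k,m)=-\frac12\Big(\frac mk-1-\log\frac mk\Big).$$

All the lower bounds use diagonal covariances. To the accuracy of the theorem, correlation does not make screening harder, and no rule does better than ranking the $T_h$.

### 3.3 Probability of false exclusion

Label the coefficients so that $\sigma_1\ge\dots\ge\sigma_N$, and let $R$ be their correlation matrix. For constants $a>1/2$ and $C_0\ge1$, consider the following assumptions.

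(a1) $C_0^{-1}h^{-a}\le\sigma_h\le C_0h^{-a}$ for all $h$.

(a2) The largest eigenvalue of $R$ is at most $C_0$.

(a3) The smallest eigenvalue of $R$ is at least $1/C_0$.

The value $a=1$ corresponds to Brownian roughness. We write $\asymp$ for equality up to positive factors that do not depend on $n$, $N$, $m$, $h$ or $\beta$.

**Theorem 4.** *Fix $r\ge1$. Under (a1), there is a constant $C=C(r,a,C_0)$ such that, for all $h$,*

$$P(h\notin\hat M)\le C\min\{1,(h/m)^{ar}\}.$$

*If (a2) also holds and $N\ge4m+2C_0$, then $P(h\notin\hat M)\asymp\min\{1,(h/m)^{ar}\}$.*

With $r=1$, this supplies a false exclusion bound for magnitude screening of mean-zero curves, a case excluded by Theorem 2 of Zhao, Chen and Ogden (2015). The probability depends on the budget but not on the sample size.

### 3.4 Prediction after screening

Let $\hat\beta$ be the least squares estimator in (2), fitted with an intercept and the coefficients in $\hat M$. Its prediction risk is

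$$\mathcal R_m(\beta)=E\,(\hat\beta-\beta)^T\Sigma(\hat\beta-\beta).$$

We assume that $\hat M$ is independent of the centered sample $(Z_i-\bar Z,\,y_i-\bar y)_{i\le n}$. This holds for variance screening on a separate pilot sample. It also holds for magnitude screening on the same sample, because a Gaussian sample mean is independent of the centered data.

**Theorem 5.** *Assume this independence, and let $1\le m\le n/2-1$.*

*(a) For $r\ge2$, every $\Sigma$ and $k\le m<N$,*

$$\mathcal R_m(\beta)\le2\{1+\Delta_r(k,m)\}\,V_k\|\beta\|^2+4\sigma^2m/n .$$

*(b) Fix $r\ge1$, assume (a1)–(a3), and let $N\ge2n+2C_0$. Then*

$$\mathcal R_m(\beta)\asymp\sum_{h=1}^Nh^{-2a}\beta_h^2\min\{1,(h/m)^{ar}\}+\frac mn. \tag{4}$$

*For fixed $\nu\ge0$ and $\Theta_\nu=\{\beta:\sum_hh^{2\nu}\beta_h^2\le1\}$, it follows that*

$$\min_m\ \sup_{\beta\in\Theta_\nu}\mathcal R_m(\beta)\asymp n^{-\kappa/(\kappa+1)},\qquad \kappa=\min\{2a+2\nu,\ ar\}.$$

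An oracle that knows the variances and keeps $\{1,\dots,m\}$ attains the usual rate, with $\kappa=2a+2\nu$. Screening matches it if and only if $r\ge2+2\nu/a$. The proof also shows that the sum in (4) is, up to a constant, a lower bound on the risk of any estimator supported on $\hat M$. This includes the LASSO and the weighted LASSO.

## 4 Numerical examples

Table 1 evaluates the bounds of Theorems 1 and 2 for $k=50$. No simulation is involved. Lower bounds are rounded down and upper bounds are rounded up.

**Table 1:** Bounds for $k=50$.

| Budget $m$ | 50 | 75 | 100 | 150 | 200 |
|---|---|---|---|---|---|
| $r=1$: worst-case $P(D\ge10V_k)$, at least | 0.49 | 0.33 | 0.27 | 0.21 | 0.18 |
| $r=2$: minimax regret, at least | 50 | 0.42 | 0.13 | 0.024 | 0.006 |
| $r=2$: regret of screening, at most | 50 | 1.22 | 0.37 | 0.068 | 0.017 |

For Theorem 5(b), take $a=\nu=1$. The rates for $r=1,2,3$ are $n^{-1/2}$, $n^{-2/3}$ and $n^{-3/4}$. The oracle rate $n^{-4/5}$ is reached at $r=4$, that is, with five pilot curves.

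Zhao, Chen and Ogden (2015) allowed their screens the generous budget $m=n-1$ before fitting the LASSO. Under (a1) and (a2) with $a=r=1$, Theorem 4 bounds the expected prediction error of the best linear approximation on $\hat M$ by $C\|\beta\|^2/n$ at that budget. This is consistent with the good performance they observed.

Rougher curves behave differently. Under (a1)–(a3) with $a<1$ and $N\ge4n+2C_0$, magnitude screening of mean-zero curves with that budget leaves an error of at least a constant times $\beta_1^2n^{-a}$. This exceeds the oracle rate when $\nu$ is large enough.

## 5 Discussion

For Gaussian curves, a good set of coordinates can be found long before the individual variances can be estimated. The threshold has a simple source. A coefficient with a very large variance $s$ is missed with probability of order $s^{-r/2}$, and missing it costs $s$. The product stays bounded exactly when $r\ge2$. For mean-zero curves, splitting the sample into halves therefore repairs the worst-case behavior of magnitude screening.

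Theorem 2 also has a matrix form. Take $\Sigma=AA^T$. Two products of $A$ with standard Gaussian vectors identify $3k$ rows whose complement has expected squared Frobenius norm at most 1.07 times that left by the best $k$ rows. The standard route to heavy rows estimates all the row norms, using a number of products proportional to $\log N$ (Sun et al., 2019). The factors $k+1$ and $1+k/(p+1)$ also arise in volume sampling (Deshpande et al., 2006; Guruswami and Sinop, 2012). That is a different problem, in which the matrix is known and the benchmark is its best rank-$k$ approximation.

Our results are limited to Gaussian predictors and nonrandom budgets. Theorem 5 does not cover variance screening and fitting on the same curves. We have also not analyzed the use of the magnitudes as penalty weights.

## Appendix A Proof of Theorems

We write $x\wedge y=\min(x,y)$ and $E[Y;A]=E[Y1_A]$. The following standard facts are used.

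**(F1)** If $Y$ is a centered Gaussian vector and $K$ is a symmetric convex set, then $P(Y+tx\in K)$ is nonincreasing in $t\ge0$ for every $x$ (Anderson, 1955).

**(F2)** If a real variable $Y$ has a log-concave density, then $P(Y\ge EY)$ and $P(Y\le EY)$ are both at least $1/e$ (Grünbaum's inequality; see Lovász and Vempala, 2007).

**(F3)** Such a variable has log-concave distribution and survival functions. If also $Y\ge0$, then $P(Y>x+t)\le P(Y>x)P(Y>t)$. Integrating over $t$ gives $E(Y-x)_+\le P(Y>x)\,EY$, or equivalently $P(Y\le x)\,EY\le E(Y\wedge x)$.

**(F4)** A binomial variable is at least the integer part of its mean with probability at least $1/2$ (Kaas and Buhrman, 1980). Also $F(1)\ge1/2$ (Chen and Rubin, 1986).

**(F5)** Let $I(x)=(x-1-\log x)/2$. By Cramér's theorem, as $r\to\infty$, $r^{-1}\log\bar F(x)\to-I(x)$ for $x>1$ and $r^{-1}\log F(x)\to-I(x)$ for $0<x<1$. Also $F(1-2\sqrt{x/r})\le e^{-x}$ (Laurent and Massart, 2000).

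The density of $W$ is log-concave for $r\ge2$, and that of $\sqrt W$ is log-concave for $r=1$.

### Three lemmas

For the upper bounds, relabel so that $\sigma_1\ge\dots\ge\sigma_N$, and put $W_h=T_h/\sigma_h^2$. Let $U$ be the average of the $p+1$ largest of $T_{k+1},\dots,T_N$. If an index $h\le k$ is discarded, then at least $p+1$ indices $l>k$ are kept. Hence, for $h\le k$,

$$\{h\notin\hat M\}\subset\{T_h\le U\},\qquad U\le\frac1{p+1}\sum_{l>k}T_l,\qquad EU\le\frac{V_k}{p+1}. \tag{A.1}$$

The threshold $U$ may depend strongly on $T_h$. The first lemma replaces it by an independent threshold. Conditioning on one coordinate and applying (F1) is the device of Šidák (1967). We combine it with a second monotonicity, which comes from homogeneity.

**Lemma 1.** *For each $h\le k$ there is a variable $\xi\in[0,\infty]$, independent of $W$, such that for all measurable $f\ge0$ and all $\gamma>0$,*

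$$E[f(W_h);\,T_h\le U]=E[f(W);\,W\le\xi],\qquad E(W\wedge\xi)^\gamma\le E(U/\sigma_h^2)^\gamma .$$

*Proof.* Let $g_l=(G_{1l},\dots,G_{rl})/\sqrt r$, so that $T_l=|g_l|^2$. For $l>k$ write $g_l=b_lg_h+g_l'$ with $b_l=\Sigma_{hl}/\sigma_h^2$. Then $|b_l|\le\sigma_l/\sigma_h\le1$. The array $G'=(g_l')_{l>k}$ is centered Gaussian and independent of $g_h$. Its law is unchanged when one orthogonal map of $\mathbb R^r$ is applied to every $g'_l$.

On arrays $A=(a_l)_{l>k}$ of vectors in $\mathbb R^r$, define the norm

$$\|A\|=\max_{|J|=p+1}\Big\{\frac1{(p+1)\sigma_h^2}\sum_{l\in J}|a_l|^2\Big\}^{1/2}.$$

Then $Q=U/\sigma_h^2$ equals $\|(g_l)_{l>k}\|^2$. Fix a unit vector $v\in\mathbb R^r$ and set $A_0=(\sigma_hb_lv)_{l>k}$, so that $\|A_0\|\le1$. By orthogonal invariance, the law of $Q$ given $W_h=w$ is that of $\|\sqrt wA_0+G'\|^2$. Thus

$$\varphi(w):=P(Q\ge w\mid W_h=w)=P\big(\|A_0+w^{-1/2}G'\|\ge1\big).$$

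If $\|A_0+t_1G'\|<1$, then convexity and $\|A_0\|\le1$ give $\|A_0+tG'\|<1$ for $0<t<t_1$. So $\varphi$ is nonincreasing. Choose $\xi$ independent of $W$ with $P(\xi\ge w)=\varphi(w)$ at every continuity point of $\varphi$. Both sides of the first identity then equal $\int f\varphi\,dF$.

For $w\ge t>0$, apply (F1) to the set $\{A:\|A\|^2<t\}$. This gives

$$P(Q\ge t\mid W_h=w)\ge P(Q\ge t\mid W_h=t)=\varphi(t).$$

Hence $P(Q\ge t)\ge\bar F(t)\varphi(t)$, and the right side equals $P(W\wedge\xi\ge t)$ for almost every $t$. Integrating against $\gamma t^{\gamma-1}dt$ completes the proof. □

**Lemma 2.** *For $r\ge2$ and $c>0$, let*

$$v_r(c)=\sup_{x>0}\frac{E[(c-W)_+;\,W\le x]}{E(W\wedge x)}. \tag{A.2}$$

*Then*

$$\Delta_r(k,m)\le\delta_r(c)+\frac{\{k\,v_r(c)-p\}_+}{c(p+1)} .$$

*Proof.* Let $L=\{1,\dots,k\}\setminus\hat M$ and $S=\hat M\setminus\{1,\dots,k\}$, so that $|S|=p+|L|$. We have the identity

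$$c\{D(\hat M)-V_k\}=\sum_{h\in L}(c\sigma_h^2-T_h)+\Big(\sum_{h\in L}T_h-\sum_{l\in S}T_l\Big)+\sum_{l\in S}(T_l-c\sigma_l^2).$$

For each $h\le k$, (A.1) and Lemma 1 give

$$E[c\sigma_h^2-T_h;\,h\in L]\le\sigma_h^2E[(c-W)_+;\,W\le\xi]\le\sigma_h^2v_r(c)\,E(W\wedge\xi)\le v_r(c)\,EU.$$

So the first term has expectation at most $kv_r(c)EU$.

The $p$ largest values $T_l$ with $l\in S$ are the $p$ largest of $T_{k+1},\dots,T_N$, so they sum to at least $pU$. Each of the other $|L|$ values in $S$ is at least every $T_h$ with $h\in L$. The second term is therefore at most $-pU$.

The third term is at most $\sum_{l>k}(T_l-c\sigma_l^2)_+$, which has expectation $c\,\delta_r(c)V_k$. Adding the three bounds and using $EU\le V_k/(p+1)$ proves the lemma. □

The numerator in (A.2) is constant for $x\ge c$, so the supremum may be restricted to $x\le c$.

For the lower bounds, fix $s>1$ and an integer $B>p$, and let $N=k+B$. Let $\Sigma$ be diagonal, with variance $s$ on a uniformly random set $H$ of $k$ indices and variance 1 elsewhere. Call these coordinates *large* and *small*. With $\ell(M)=|H\setminus M|$, every set $M$ of size $m$ satisfies

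$$\frac{D(M)}{V_k}-1=\frac{(s-1)\ell(M)-p}{B}.$$

Write $\ell=\ell(\hat M)$. The first part of the next lemma is the classical optimality of ranking rules (Bahadur and Goodman, 1952; Eaton, 1967).

**Lemma 3.** *Every rule satisfies $E\ell(\tilde M)\ge E\ell$ and $P\{\ell(\tilde M)\ge1\}\ge P(\ell\ge1)$. Consequently,*

$$\Delta_r^*(k,m)\ge\frac{(s-1)E\ell-p}{B}. \tag{A.3}$$

*Moreover, if $A$ large coordinates have $T_h<y$ and at least $p+j$ small coordinates have $T_l\ge y$, then $\ell\ge A\wedge j$.*

*Proof.* The posterior probability of $H$ is proportional to $\prod_{h\in H}\Lambda_h$, where $\Lambda_h=\exp\{r(1-1/s)T_h/2\}$. Exchanging two indices shows that their posterior probabilities of belonging to $H$ are ordered as their values of $T_h$. So $\hat M$ minimizes the posterior mean of $\ell(M)$.

The posterior probability of $H\subset M$ is proportional to the $k$th elementary symmetric polynomial in $(\Lambda_h)_{h\in M}$, which $\hat M$ maximizes. Inequality (A.3) follows because a maximum over $H$ is at least an average.

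Finally, $\hat M$ contains $p+\ell$ small coordinates. If $\ell<j$, some small coordinate with $T_l\ge y$ is discarded. Then so is every coordinate with $T_h<y$, and $\ell\ge A$. □

### Proof of Theorem 1

Apply (F3) to $\sqrt W$, whose mean is $\sqrt{2/\pi}$. This gives $F(x)\le\sqrt{\pi/2}\,E(W\wedge x)^{1/2}$. For $h\le k$, Lemma 1 and (A.1) then yield

$$\sigma_hP(h\notin\hat M)\le\sqrt{\pi/2}\;E\sqrt U\le\Big\{\frac{\pi V_k}{2(p+1)}\Big\}^{1/2}.$$

Let $L=\{1,\dots,k\}\setminus\hat M$. If $D(\hat M)\ge tV_k$, then $\sum_{h\in L}\sigma_h^2\ge(t-1)V_k\ge tV_k/2$, and so $\sum_{h\in L}\sigma_h\ge\sqrt{tV_k/2}$. Markov's inequality gives the upper bound.

For the lower bound take $B=2(p+1)$ and $s=tB$. Missing one large coordinate then forces $D\ge tV_k$. Let $y$ be the median of $W$. With probability at least $1/2$, at least $p+1$ small coordinates have $T_l\ge y$. The distribution function of $\sqrt W$ is concave, so $F(y/s)\ge1/(2\sqrt s)$. By independence and Lemma 3,

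$$P\{\ell(\tilde M)\ge1\}\ge\tfrac12\big(1-e^{-k/(2\sqrt s)}\big)=\tfrac12\big(1-e^{-\rho/\sqrt8}\big).$$

The same inequality holds for at least one fixed $H$. Multiplying it by $t$ and letting $t\to\infty$ shows that $\Delta_1^*=\infty$. □

### Proof of Theorem 2

*Upper bounds.* Let $r\ge2$. By (F3), $F(x)\le E(W\wedge x)$, so $v_r(c)\le c$. Write $W$ as the mean of $r$ squared standard normal variables. It is also the average of their pairwise means, each of which is standard exponential. Jensen's inequality gives $\delta_r(c)\le e^{-c}/c$.

In Lemma 2, the choice $c=p/k$ gives the bound $(k/p)e^{-p/k}$. Letting $c\to\infty$ gives $k/(p+1)$, including when $p=0$.

*Lower bounds.* Let $r=2$, and let $\tau$ be the $(p+1)$th largest of the $B$ small values $T_l$. These are independent standard exponentials, so

$$E\tau=\sum_{j=p+1}^B\frac1j\ge\log\frac{B+1}{p+1}.$$

The minimum of the large values is exponential with rate $k/s$. By Lemma 3, $E\ell\ge E(1-e^{-k\tau/s})$. Letting $s\to\infty$ in (A.3) and using Fatou's lemma gives $\Delta_2^*\ge(kE\tau-p)/B$.

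For $p=0$ and $B=1$, this bound equals $k$. In general, take $B=\lfloor(p+1)e^{1+p/k}\rfloor$. Then $kE\tau\ge k+p$, so $\Delta_2^*\ge k/B$, which implies the lower bound in (3).

*Diagonal covariances.* Let $r=2$ and $p\ge1$, and now let $\tau$ be the $(p+1)$th largest of $T_{k+1},\dots,T_N$. For $h\le k$, independence gives

$$\sigma_h^2P(h\notin\hat M)\le\sigma_h^2P(T_h\le\tau)\le E\tau .$$

For $l>k$, let $\tau_l$ be the $p$th largest of the values $T_j$ with $j>k$ and $j\ne l$. Almost surely, exactly $p$ indices $l>k$ satisfy $T_l>\tau_l$. Each of them belongs to $\hat M$ and has $\tau_l=\tau$. Since $T_l$ is independent of $\tau_l$,

$$E\,D(\hat M)-V_k\le\sum_{l>k}E\Big[\Big(\frac kp\tau_l-\sigma_l^2\Big)e^{-\tau_l/\sigma_l^2}\Big]\le V_k\sup_{y>0}\Big(\frac kpy-1\Big)e^{-y}=\frac{k}{ep}e^{-p/k}V_k .\qquad\square$$

### Proof of Theorem 3

*(a) Upper bound.* For $0<x\le c$, let $y=E(W\mid W\le x)$. Then $y\le E(W\wedge x)\le c$. Applying (F2) to the conditional law gives $F(y)\ge F(x)/e$. Therefore

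$$E[c-W;\,W\le x]=(c-y)F(x)\le e(c-y)F(y)\le e\,u_r(c)\,y\le e\,u_r(c)\,E(W\wedge x).$$

So $v_r(c)\le e\,u_r(c)$, and Lemma 2 gives the claim.

*(a) Lower bound.* Choose $x<c$ such that $\lambda=kF(x)$ satisfies $(c/x-1)\lambda\ge4(p+1)$. Let $y=E(W\mid W>c)$. By (F2), $\bar F(y)\ge\bar F(c)/e$, and hence $(y/c-1)\bar F(y)\ge\delta_r(c)/e$. Take

$$s=y/x,\qquad j=\lceil\lambda\rceil,\qquad B=\Big\lceil\frac{p+j}{\bar F(y)}\Big\rceil\le\frac{2(p+\lambda+1)}{\bar F(y)} .$$

By (F4), with probability at least $1/2$, at least $p+j$ small coordinates have $T_l\ge y$. The number $A$ of large coordinates with $T_h<y$ is independent of this event and is binomial with mean $\lambda$.

Every integer $A\ge0$ satisfies $A\wedge j\ge A-A(A-1)/(2j)$. Since $EA(A-1)\le\lambda^2\le\lambda j$, we get $E(A\wedge j)\ge\lambda/2$. Lemma 3 gives $E\ell\ge\lambda/4$. By the choice of $x$, $c\lambda/(4x)\ge\lambda/4+p+1$. Therefore

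$$(s-1)E\ell-p\ge\frac yc\cdot\frac{c\lambda}{4x}-\frac\lambda4-p\ge\Big(\frac yc-1\Big)\Big(\frac\lambda4+p+1\Big).$$

Now (A.3) yields $\Delta_r^*\ge(y/c-1)\bar F(y)/8\ge\delta_r(c)/(8e)$.

*(b) Lower bound.* By (F4), $q<1$. Take $B=1$ and $s=1/q$. Lemma 3 with $y=1$, together with (F2), gives

$$E\ell\ge\bar F(1)\Big\{1-\Big(1-\frac1{4k}\Big)^k\Big\}\ge e^{-1}(1-e^{-1/4})>\frac1{13}.$$

The bound follows from (A.3).

*(b) Upper bound.* Put $d=E(q-W)_+=\int_0^qF(t)\,dt$. Clearly $d\le qF(q)$. Since $F$ is log-concave and $F(1)\ge2F(q)$, we have $F(t)\le F(q)\,2^{-(q-t)/(1-q)}$ for $t\le q$. Hence also $d\le F(q)(1-q)/\log2$. Using the first bound when $q\le1/2$ and the second otherwise,

$$d\le\frac{3q(1-q)}{4k}. \tag{A.4}$$

We claim that $v_r(q)\le9d/q$. For $x\le q$, the denominator in (A.2) is at least $x\bar F(q)\ge3x/4$. If $q/2\le x\le q$, the ratio in (A.2) is therefore at most $8d/(3q)$.

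Suppose $x<q/2$. The function $e^tF'(t)$ is proportional to $(te^{-t})^{r/2-1}$, so it is nondecreasing on $[0,1]$. Since $F(x)/x=\int_0^1F'(xt)\,dt$ and $d\ge(q/2)F(q/2)$,

$$\frac{F(x)}x\le\sqrt e\,\frac{F(q/2)}{q/2}\le\frac{4\sqrt e\,d}{q^2}.$$

The ratio in (A.2) is then at most $4qF(x)/(3x)\le16\sqrt e\,d/(3q)<9d/q$. This proves the claim.

Since $\delta_r(q)=(1-q+d)/q$, Lemma 2 with $c=q$ and (A.4) give

$$\Delta_r(k,k)\le\frac{1-q+d}{q}+\frac{9kd}{q^2}\le\Big(\frac74+\frac{27}4\Big)\frac{1-q}q\le9\Big(\frac1q-1\Big).$$

*(b) Consequences.* By (F5), $q\ge1-2\sqrt{\log(4k)/r}$. This gives the explicit bound, and shows that $r/\log(2k)\to\infty$ is sufficient.

Conversely, suppose that $r\le C\log(4k)$ along a subsequence. Passing to a further subsequence, either $r$ is constant or $r\to\infty$. In the first case $q\le F^{-1}(1/4)<1$. In the second, choose $x<1$ with $I(x)<1/C$. By (F5), eventually $F(x)\ge e^{-r/C}\ge1/(4k)$, so $q\le x$. In both cases the lower bound stays away from zero.

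*(c) Upper bound.* Fix $1<c<m/k$ and $0<\theta<1$. For $x\le\theta$, the ratio in (A.2) is at most $c\sup_{t\le\theta}F'(t)/\bar F(\theta)$, which tends to zero as $r\to\infty$. For $x>\theta$, it is at most $E(c-W)_+/E(W\wedge\theta)$, which tends to $(c-1)/\theta$.

Hence $\limsup_rv_r(c)\le c-1<p/k$. For large $r$, Lemma 2 and (F3) give $\Delta_r\le\delta_r(c)\le\bar F(c)$. Apply (F5) and let $c\uparrow m/k$.

*(c) Lower bound.* Fix $m/k<s<y$ and take $B=\lceil r/\bar F(y)\rceil$. With probability tending to one, every large coordinate has $T_h<y$ and at least $m$ small coordinates have $T_l\ge y$. Thus $E\ell\to k$, and the numerator in (A.3) tends to $sk-m>0$. By (F5), $\liminf_rr^{-1}\log\Delta_r^*\ge-I(y)$. Let $y\downarrow m/k$. □

### Proof of Theorem 4

Here constants depend only on $r$, $a$ and $C_0$. The form of the chi-square density gives $F(x)\asymp(x\wedge1)^{r/2}$.

The upper bound is trivial for $h>m/2$. Otherwise take $k=\lfloor m/2\rfloor\ge h$. By (a1), $V_k/(p+1)\le Cm^{-2a}$. Since $E(W\wedge x)^{r/2}\ge\bar F(1)(x\wedge1)^{r/2}$, we have $F(x)\le C\,E(W\wedge x)^{r/2}$. Lemma 1, (A.1) and Minkowski's inequality in $L^r$ now give

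$$P(h\notin\hat M)\le C\sigma_h^{-r}EU^{r/2}\le C\sigma_h^{-r}(EU^r)^{1/2}\le C\sigma_h^{-r}\Big(\frac{V_k}{p+1}\Big)^{r/2}\le C(h/m)^{ar}.$$

For the lower bound, (a2) gives $\sum_lR_{hl}^2=(R^2)_{hh}\le C_0$. So at most $2C_0$ indices $l$ have $R_{hl}^2>1/2$. Among the first $4m+\lceil2C_0\rceil$ indices, choose a set $J$ of size $4m$ with $R_{hl}^2\le1/2$ for all $l\in J$.

Let $g_h$ be as in the proof of Lemma 1. By (F1) and (a1), there is a constant $c_1>0$ such that $t=c_1m^{-2a}$ satisfies

$$P(T_l>t\mid g_h)\ge P(\sigma_l^2W/2>t)\ge\tfrac12,\qquad l\in J.$$

The number of $l\in J$ with $T_l>t$ is at most $4m$ and has conditional mean at least $2m$. It is therefore at least $m$ with conditional probability at least $1/3$. If in addition $T_h\le t$, then $h$ is discarded. Thus

$$P(h\notin\hat M)\ge\tfrac13F(t/\sigma_h^2)\asymp\min\{1,(h/m)^{ar}\}.\qquad\square$$

### Proof of Theorem 5

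For a set $M$, let $b(M)$ be the minimum of $(\gamma-\beta)^T\Sigma(\gamma-\beta)$ over vectors $\gamma$ supported on $M$. Condition on $\hat M=M$. This leaves the law of the centered sample unchanged, and $\hat\beta$ is a function of that sample.

By joint normality, the regression of $y$ on the coefficients in $M$ is a Gaussian linear model with error variance $\sigma^2+b(M)$. Let $m'\le m$ be the rank of $\Sigma_{MM}$. After redundant coordinates are removed, the centered Gram matrix is Wishart with $n-1$ degrees of freedom. The formula for the mean of its inverse shows that the conditional risk is

$$b(M)+\{\sigma^2+b(M)\}\frac{m'}{n-m'-2}. \tag{A.5}$$

Since $1\le m\le n/2-1$, the last fraction is at most $\min\{1,4m/n\}$.

Taking $\gamma$ to be the restriction of $\beta$ to $M$ gives

$$b(M)\le\beta_{M^c}^T\Sigma_{M^cM^c}\beta_{M^c}\le\|\beta\|^2D(M).$$

Averaging (A.5) over $\hat M$ proves (a).

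Under (a2) and (a3), we have $m'=m$ and

$$C_0^{-1}\sum_{h\notin M}\sigma_h^2\beta_h^2\le b(M)\le C_0\sum_{h\notin M}\sigma_h^2\beta_h^2 ,$$

where the right inequality needs only (a2). Averaging (A.5) and applying (a1) and Theorem 4 gives (4).

The supremum over $\Theta_\nu$ of the sum in (4) is

$$\max_h\ h^{-2a-2\nu}\min\{1,(h/m)^{ar}\}=m^{-\kappa},$$

attained at $h=1$ or $h=m$. Finally, the minimum of $m^{-\kappa}+m/n$ over $1\le m\le n/2-1$ is of order $n^{-\kappa/(\kappa+1)}$, attained at $m\asymp n^{1/(\kappa+1)}$. □
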